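# Smaller Complete Query Sets for Inferring Symmetric Node Functions of Graph Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The local functions of a dynamical system on a known graph can be learned by submitting configurations and observing their successors. When the functions are symmetric, it is enough that the query set be *complete*: every node must see every possible number of ones in its closed neighborhood. For graphs of maximum degree $\Delta$, Adiga et al. (2022) showed that $\Delta+2$ queries are necessary and that $O(\Delta(\log\Delta)^{2.5})$ suffice. We prove that
$$O\big(\Delta\sqrt{\log\Delta}\,\log\log\Delta\big)$$
queries suffice for every graph, regardless of its number of nodes. The proof shows that Boolean queries can simulate large integer weights once the uncovered neighborhoods are sparse, and that such weights yield long runs of consecutive scores at constant overhead. We also construct complete query sets of size $O(\Delta\log\Delta)$ in expected polynomial time.

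**Keywords:** Graph dynamical systems, symmetric functions, batch queries, subset sums, Lovász Local Lemma

## 1. Introduction

### 1.1 Inferring local functions by active queries

In a graph dynamical system, each node updates its state by applying a local function to its own state and the states of its neighbors. Many models of social contagion use symmetric local functions, whose values depend only on how many inputs are 1. Threshold functions are the best known example.

Adiga et al. (2022) studied how to infer these functions when the graph is known. A user submits a batch of configurations, and the system returns the successor of each. One query reveals one entry in the table of every local function, and the goal is to reveal all entries with few queries.

### 1.2 Motivation for going beyond random sampling

A node of degree $\Delta$ has $\Delta+2$ table entries. If the queries are independent samples from one distribution, collecting these entries is a coupon collector problem and takes $\Omega(\Delta\log\Delta)$ samples. A smaller query set must coordinate its queries so that they leave few gaps. This is easy for a single node. The difficulty is to do it for all the overlapping neighborhoods at once, with a bound that does not depend on the size of the graph.

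### 1.3 Summary of Results

**(a) A sharper bound for all graphs.** Every graph of maximum degree $\Delta\ge3$ has a complete query set of size $O(\Delta\sqrt{\log\Delta}\,\log\log\Delta)$ (Theorem 3). This improves Theorem 13 of Adiga et al. (2022) by a factor of $(\log\Delta)^2/\log\log\Delta$. Like that theorem, it is an existence result.

**(b) An efficient construction.** A complete query set of size $O(\Delta\log\Delta)$ can be found in expected polynomial time (Proposition 5). This simple step of the proof answers, with a randomized algorithm, the question of Adiga et al. (2022, Section 8) of attaining their bound efficiently.

**(c) Simulating integer weights.** A sparse family of neighborhoods can be split into few classes, on each of which Boolean queries reproduce large integer node weights exactly, up to a fixed offset (Theorem 9).

**(d) Runs of consecutive scores.** We construct $O(W)$ integer linear forms that take $W$ consecutive values on all but an exponentially unlikely set of random inputs (Theorem 14 and Lemma 15).

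### 1.4 Related Work

The closest work is that of Adiga et al. (2022), and we know of no later published improvement of their bound. Rosenkrantz et al. (2022) study the different problem in which the graph must also be inferred. Adiga et al. partition the nodes as in Füredi and Kahn (1986) and switch the parts on one after another. We use the same sweep in Section 3.3.

Progressions in subset sums of vectors are studied by Conlon et al. (2023) and Chen et al. (2026), among others, with constants that depend on the dimension. In our setting the dimension is unbounded. Our splitting of a set into unions and intersections of its translates is an unbalanced version of the splitting operator of Karingula and Lovett (2026), which simplifies the proof of the Komlós conjecture by Guo et al. (2026). Absorbing the node sets that violate a growth condition parallels the passage to a spread family in Alweiss et al. (2021). Lemma 11 combines the tail estimate of Panconesi and Srinivasan (1997) with the path counting argument for Lipschitz percolation of Dirr et al. (2010).

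Section 5 uses the digits of a target score as registers with arbitrary initial contents. That idea comes from Ben-Or and Cleve (1992) and from catalytic computation (Buhrman et al., 2014). Multiplying a masked value by an input also appears in homomorphic secret sharing (Boyle et al., 2016). The polynomial we evaluate is a modulus-amplifying polynomial of the kind used by Toda (1991) and Beigel and Tarui (1994).

The local lemma in Appendix A rests on a standard estimate for conditional probabilities (see Haeupler et al., 2011). Harris and Srinivasan (2019) exploit small witnesses in a related way. We prove each of these adaptations in the form we need.

### 1.5 Organization

Section 2 gives definitions and standard tools. Section 3 states the main theorem and reduces it to producing runs of consecutive scores. Sections 4 and 5 establish results (c) and (d), and Section 6 combines them. Section 7 lists open questions. One technical lemma is proved in Appendix A.

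## 2. Synchronous Dynamical Systems, Query Model and Tools

### 2.1 Formal Definitions

A **synchronous dynamical system** (SyDS) consists of a finite undirected graph $G(V,E)$ and a Boolean **local function** $f_v$ for each node $v$. The inputs of $f_v$ are the states of the nodes in the closed neighborhood $N[v]$. All nodes update simultaneously, which maps a configuration to its **successor**. The SyDS is **symmetric** if each $f_v$ depends only on the number of ones among its inputs.

### 2.2 Query Model

A **query** is a configuration, identified with the set $q\subseteq V$ of nodes in state 1. The response is its successor. The **score** of $q$ at $v$ is $|q\cap N[v]|$. A query set is **complete** if every node $v$ receives each of the scores $0,1,\dots,|N[v]|$. The responses to a complete query set determine all local functions of a symmetric SyDS.

We work in the language of hypergraphs. A **hypergraph** is a finite indexed family of node sets, called **hyperedges**, with repetitions allowed. Its **restriction** to a node set $R$ replaces each hyperedge $e$ by $e\cap R$. It is **$k$-bounded** if each hyperedge has at most $k$ nodes and each node lies in at most $k$ hyperedges. A hyperedge then meets at most $k^2$ hyperedges, itself included. The closed neighborhoods of $G$ form a $(\Delta+1)$-bounded hypergraph.

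A query set $Q$ **covers** $e$ if $\{|q\cap e|:q\in Q\}=\{0,\dots,|e|\}$. It is complete for a hypergraph if it covers every hyperedge.

Logarithms are natural, $[m]=\{1,\dots,m\}$, and implied constants are absolute. Since a $k$-bounded hypergraph is also $(k+1)$-bounded, we assume throughout that $k$ exceeds a large absolute constant.

### 2.3 Probabilistic Tools

For a binomial variable $Y$ with mean $\mu$, the Chernoff bounds (Mitzenmacher and Upfal, 2005) give
$$\Pr\big(Y\notin[\mu/2,2\mu]\big)\le2\exp(-\mu/8).\tag{1}$$

**Lemma 1** (Erdős and Lovász, 1975; Moser and Tardos, 2010) *Consider finitely many bad events, each determined by some of a finite collection of independent random variables. Suppose that each has probability at most $p$ and shares variables with at most $N$ bad events, itself included, where $N\ge2$. If $4pN\le1$, then some outcome avoids all bad events. Repeatedly resampling the variables of a bad event that holds finds such an outcome, and the expected number of resamplings is at most the number of bad events.*

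In particular, take one variable per node and one bad event per hyperedge of a $k$-bounded hypergraph, determined by the variables of that hyperedge. Then $p\le2k^{-3}$ suffices.

**Lemma 2** *Consider a $k$-bounded hypergraph on $V$.*

*(a) If $0<p\le1$ and $p|e|\ge24\log k$ for all $e$, then some $U\subseteq V$ satisfies $p|e|/2\le|e\cap U|\le2p|e|$ for all $e$.*

*(b) Suppose that $|e|\le\kappa\le k$ for all $e$, and let $W$ be an integer with $\log k\le W\le\kappa+1$. Then $V$ has a partition into $O(\kappa/W)$ parts, each containing at most $W$ nodes of any hyperedge.*

**Proof:** For (a), put each node in $U$ independently with probability $p$, and apply (1) and Lemma 1.

For (b), assign each node to one of $N=\lceil200\kappa/W\rceil\le k$ parts uniformly at random. A given hyperedge has $W$ nodes in a common part with probability at most $N(3\kappa/(WN))^W\le k\exp(-4W)\le k^{-3}$. Apply Lemma 1. ■

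## 3. Querying Under the Batch Mode: Main Result and a Reduction

### 3.1 Overview

**Theorem 3** *Every symmetric SyDS whose graph has maximum degree $\Delta\ge3$ has a complete query set of size $O(\Delta\sqrt{\log\Delta}\,\log\log\Delta)$. More generally, every $k$-bounded hypergraph has a complete query set of size $O(k\sqrt{\log k}\,\log\log k)$.*

The proof covers the hyperedges in rounds. A first round of $O(k\log s)$ random queries leaves each node in only about $k/s$ uncovered hyperedges. Each later round squares $s$ and uses $O\big(k(\log\log k)^2\log k/\log s\big)$ queries. Starting from $\log s=\sqrt{\log k}\,\log\log k$ balances these two quantities.

### 3.2 Generating Query Sets by Random Sampling

For a positive integer $r$, an **$r$-block** consists of $2r+3$ independent random queries. For $0\le i\le2r+2$, query $i$ contains each node independently with probability $i/(2r+2)$.

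**Lemma 4** *If $|e|\le r$, then $y$ independent $r$-blocks fail to cover $e$ with probability at most $(r+1)\exp(-y)$.*

**Proof:** Fix $0\le b\le|e|$ and put $N=2r+2$. The function $\beta(p)=\binom{|e|}{b}p^b(1-p)^{|e|-b}$ on $[0,1]$ is unimodal, is at most 1, and has integral $1/(|e|+1)$. Each set $\{p:\beta(p)>c\}$ is an interval, and an interval of length $x$ contains at least $Nx-1$ multiples of $1/N$. Integrating over $c\in[0,1]$ gives
$$\sum_{i=0}^N\beta(i/N)\ge\frac{N}{|e|+1}-1\ge1.$$
So one block misses the score $b$ with probability at most $\exp(-1)$. A union bound over $b$ finishes the proof. ■

**Proposition 5** *Let $1\le r\le k$. A $k$-bounded hypergraph whose hyperedges have at most $r$ nodes has a complete query set of size $O(r\log k)$, which can be found in expected polynomial time. In particular, a complete query set of size $O(\Delta\log\Delta)$ can be found in this way for any graph with $\Delta\ge2$.*

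**Proof:** Take $\lceil4\log k\rceil$ independent $r$-blocks. The variable of a node records which queries contain it. By Lemma 4, a hyperedge is uncovered with probability at most $2k^{-3}$, so Lemma 1 applies. ■

### 3.3 Obtaining Complete Query Sets from Runs

Fix $\kappa$ with $k/\log k\le\kappa\le k$, and let $\mathcal H_\kappa$ consist of the hyperedges with $\kappa/2<|e|\le\kappa$. Lemma 2(a) with $p=1/\log k$ gives a node set $R$ such that
$$\ell\le|e\cap R|\le8\ell\quad(e\in\mathcal H_\kappa),\qquad\text{where }\ \ell=\frac{\kappa}{4\log k}\ge\frac{k}{4\log^2k}.$$
Let $\mathcal F$ be the restriction of $\mathcal H_\kappa$ to $R$. We keep this notation from now on, together with
$$w=\lceil\log^2k\rceil,\qquad s_0=\exp\big(\sqrt{\log k}\,\log\log k\big).$$
For large $k$, any fixed power of $\log k$ is smaller than any fixed positive power of $s_0$.

**Definition 6** *(a) A set $Q$ of subsets of $R$ gives $e\in\mathcal F$ a **run of length $W$** if the scores $|q\cap e|$, $q\in Q$, include $W$ consecutive integers.*

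*(b) A family $X\subseteq\mathcal F$ has **cost** at most $c$ if there are finitely many pairs $(Q_i,W_i)$, with $W_i\ge\log k$ and $\sum_i|Q_i|/W_i\le c$, such that each $e\in X$ receives a run of length $W_i$ from $Q_i$ for some $i$.*

*(c) A family $X\subseteq\mathcal F$ is **$s$-sparse** if each node lies in at most $\ell/s$ of its hyperedges.*

Cost is subadditive under unions. The position of a run is arbitrary and may depend on the hyperedge.

**Lemma 7** *If $\mathcal F$ has cost at most $c$, then $\mathcal H_\kappa$ has a complete query set of size $O((c+1)\kappa)$.*

**Proof:** Let $(Q,W)$ be one of the pairs. We may assume $W\le\kappa+1$, since otherwise the pair serves no hyperedge. Taking successive unions of the parts in Lemma 2(b) gives a chain
$$\emptyset=C_0\subseteq\dots\subseteq C_N=V\setminus R,\qquad N=O(\kappa/W),$$
in which each step adds at most $W$ nodes of any $e\in\mathcal H_\kappa$. Submit all queries $q\cup C_j$ with $q\in Q$ and $0\le j\le N$. Over all pairs, this takes $O(c\kappa)$ queries.

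Suppose that $Q$ gives $e\cap R$ the scores $z,\dots,z+W-1$. The translates of this run by the numbers $|e\cap C_j|$ leave no gaps, so $e$ receives every score from $z$ to $z+|e\setminus R|$. Since $0\le z\le|e\cap R|$, this includes every score from $|e\cap R|$ to $|e\setminus R|$.

By Proposition 5, $\mathcal F$ has a complete query set $Q'$ of $O(\ell\log k)=O(\kappa)$ subsets of $R$. The queries $q$ and $q\cup(V\setminus R)$, for $q\in Q'$, supply all remaining scores. ■

## 4. Simulating Integer Weights with Boolean Queries

### 4.1 Overview

In this section, $s_0\le s\le\ell$ and $F\subseteq\mathcal F$ is $s$-sparse. Put
$$M=\lfloor\sqrt s\rfloor-1,\qquad\tau=\frac1{M+1},\qquad\text{so that }\tau s\ge\sqrt s.$$

**Definition 8** *A set $T\subseteq R$ is **free** for $X\subseteq F$ if there is a vector $z\in\mathbb Z^X$ with the following property. For every weighting $\lambda:T\to\{0,\dots,M\}$, some query $q\subseteq R$ satisfies*
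$$|q\cap e|=z_e+\sum_{u\in e\cap T}\lambda(u)\qquad\text{for all }e\in X.$$
*A hyperedge $e$ is **balanced** for $T$ if $\tau\ell/16\le|e\cap T|\le32\tau\ell$.*

A set that is free for $X$ is free for every subfamily of $X$.

**Theorem 9** *The family $F$ can be partitioned into $O(\log k/\log s)$ classes so that each class has a free set for which all its hyperedges are balanced.*

The proof takes three steps. We construct a random free set outside an exceptional set of nodes. We then combine independent samples to balance every hyperedge that has enough nodes outside the exceptional set. Finally, we arrange the hyperedges in layers, each with its own exceptional set.

### 4.2 A Random Free Set

For $X\subseteq F$, let $\chi_u\in\{0,1\}^X$ be the incidence vector of node $u$. For $B\subseteq R$, let
$$\Sigma_X(B)=\Big\{\sum_{u\in q}\chi_u:q\subseteq B\Big\}$$
be the set of score vectors of the queries inside $B$. Its size is at most $(k+1)^{|X|}$ and does not decrease when $X$ grows. Call $B$ **saturated** for $X$ if
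$$|\Sigma_X(B\cup U)|\le(1+\tau/2)^{|U|}\,|\Sigma_X(B)|\qquad\text{for all }U\subseteq R\setminus B.$$

**Lemma 10** *Let $B$ be saturated for $X$. There is a random set $T\subseteq R\setminus B$ that is always free for $X$ and satisfies, for all $U\subseteq R\setminus B$,*
$$\Pr(U\subseteq T)\le\tau^{|U|},\qquad\Pr(U\cap T=\emptyset)\le(1-\tau/2)^{|U|}.\tag{2}$$

**Proof:** *Splitting.* We split a finite set $K\subseteq\mathbb Z^X$ at a node $u$ into sets $K^{(0)},\dots,K^{(M)}$. Put $I_0=K$, and for $i\in[M]$ put
$$I_i=I_{i-1}\cap(K-i\chi_u),\qquad K^{(i)}=I_{i-1}\cup(K-i\chi_u).$$
Finally, put $K^{(0)}=I_M$. Since $I_i\subseteq K-j\chi_u$ for $0\le j\le i$, we have
$$K^{(0)}+j\chi_u\subseteq K\quad(0\le j\le M),\qquad K^{(i)}+i\chi_u\subseteq K+\{0,\chi_u\}\quad(i\in[M]).\tag{3}$$

Any finite sets $Y,Z,S\subseteq\mathbb Z^X$ satisfy $|(Y\cup Z)+S|+|(Y\cap Z)+S|\le|Y+S|+|Z+S|$, with equality when $S=\{0\}$. Hence $|K^{(i)}+S|+|I_i+S|\le|I_{i-1}+S|+|K+S|$. Summing over $i\in[M]$ gives
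$$\sum_{i=0}^M|K^{(i)}+S|\le(M+1)\,|K+S|,\qquad\text{with equality when }S=\{0\}.\tag{4}$$

*The random set.* List $R\setminus B$ as $u_1,\dots,u_N$. We define sets $K_\omega$ for words $\omega$ over $\{0,\dots,M\}$ of length at most $N$. Start with $K_\emptyset=\Sigma_X(B)$. If $\omega$ has length $j-1$, split $K_\omega$ at $u_j$ and put $K_{\omega i}=K_\omega^{(i)}$.

Generate a random word by extending $\omega$ with the letter $i$ with probability $\tau|K_{\omega i}|/|K_\omega|$. These probabilities sum to 1 by (4), and the process never reaches an empty set. A word $\omega$ of length $N$ is generated with probability $\tau^N|K_\omega|/|K_\emptyset|$. For the generated word, let $T=\{u_j:\omega_j=0\}$.

*Freeness.* For every weighting $\lambda:T\to\{0,\dots,M\}$, repeated use of (3) gives
$$K_\omega+\sum_{j=1}^N\omega_j\chi_{u_j}+\sum_{u\in T}\lambda(u)\chi_u\ \subseteq\ \Sigma_X(R).$$
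So we may take $z$ to be any point of $K_\omega+\sum_j\omega_j\chi_{u_j}$.

*Probabilities.* Since $K_{\omega0}\subseteq K_\omega$, each letter is 0 with conditional probability at most $\tau$. This proves the first bound in (2).

For the second, put $U_j=U\cap\{u_{j+1},\dots,u_N\}$ and
$$\Phi_j=\sum_\omega|K_\omega+\Sigma_X(U_j)|,$$
where $\omega$ ranges over the words of length $j$ that have no zero at a position belonging to $U$. If $u_j\notin U$, then (4) gives $\Phi_j\le(M+1)\Phi_{j-1}$. If $u_j\in U$, only the letters $i\in[M]$ are allowed, and (3) gives
$$|K_{\omega i}+\Sigma_X(U_j)|\le|K_\omega+\Sigma_X(U_{j-1})|.$$
In that case $\Phi_j\le M\Phi_{j-1}$. Since $\Phi_0=|\Sigma_X(B\cup U)|$ and $B$ is saturated,
$$\Pr(U\cap T=\emptyset)=\frac{\tau^N\Phi_N}{|\Sigma_X(B)|}\le(1-\tau)^{|U|}(1+\tau/2)^{|U|}\le(1-\tau/2)^{|U|}.\qquad■$$

### 4.3 Balancing All Hyperedges

The memberships in $T$ may have dependencies of unbounded range, so Lemma 1 does not apply. A union bound over the hyperedges would make the result depend on the size of the hypergraph. The next lemma avoids both problems.

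**Lemma 11** *Let $B$ be saturated for $X$, and let $X'\subseteq X$ consist of hyperedges with $|e\setminus B|\ge\ell/2$. There are sets $T_0,T_1,\dots$, all free for $X$, and a function $\rho:X'\to\{0,1,\dots\}$ such that:*

*(i) each $e\in X'$ is balanced for $T_{\rho(e)}$;*

*(ii) $|\rho(e)-\rho(f)|\le1$ whenever $e,f\in X'$ intersect.*

**Proof:** Let $T$ be given by Lemma 10. We first show that, for every nonempty $Z\subseteq X'$,
$$\Pr(\text{no hyperedge of }Z\text{ is balanced for }T)\le k^{-3|Z|}.\tag{5}$$

For $u\in R\setminus B$, let $y_u$ be $s/\ell$ times the number of hyperedges of $Z$ that contain $u$. By sparsity $0\le y_u\le1$, and by the size bounds $s|Z|/2\le\sum_uy_u\le8s|Z|$. Put
$$Y=\sum_{u\in T}y_u=\frac s\ell\sum_{e\in Z}|e\cap T|.$$
We can write
$$\exp(Y)=\prod_u\big(1+(\exp(y_u)-1)\mathbf 1_{u\in T}\big),\qquad\exp(-Y)=\prod_u\big(\exp(-y_u)+(1-\exp(-y_u))\mathbf 1_{u\notin T}\big).$$
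Expand both products and apply (2) to each term. Using $\exp(y)-1\le2y$ and $1-\exp(-y)\ge y/2$ on $[0,1]$, we obtain
$$\mathbb E\exp(Y)\le\prod_u(1+2\tau y_u)\le\exp(16\tau s|Z|),\qquad\mathbb E\exp(-Y)\le\prod_u(1-\tau y_u/4)\le\exp(-\tau s|Z|/8).$$

If all $e\in Z$ have $|e\cap T|>32\tau\ell$, then $Y>32\tau s|Z|$. If all have $|e\cap T|<\tau\ell/16$, then $Y<\tau s|Z|/16$. By Markov's inequality, each of these two events has probability at most $\exp(-\tau s|Z|/16)$. If no member of $Z$ is balanced, one of the two events holds for a subfamily with at least $|Z|/2$ members. The probability of this is at most $2^{|Z|+1}\exp(-\tau s|Z|/32)$. Since $\tau s\ge\sqrt{s_0}$, (5) follows.

Now let $T_0,T_1,\dots$ be independent copies of $T$. Consider paths through the pairs $(e,i)$, where $e\in X'$ and $i\ge0$ is called the level. There are two kinds of steps.

- An *up step* goes from $(e,i)$ to $(e,i+1)$. It is allowed if $e$ is not balanced for $T_i$.
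- A *down step* goes from $(e,i)$, with $i\ge1$, to any $(f,i-1)$ such that $f$ meets $e$. It is always allowed.

If level $i\ge1$ can be reached from level 0, it can be reached by a path with no repeated pair. Such a path has $x\ge i$ up steps and $x-i$ down steps. For given $x$, there are at most $|X'|\,4^xk^{2x}$ candidate paths. By (5) and the independence of the levels, each is allowed with probability at most $k^{-3x}$. So level $i$ is reachable with probability at most $|X'|\sum_{x\ge i}(4/k)^x$, which is less than 1 for large $i$.

Fix an outcome in which some level is unreachable. Let $\rho(e)$ be the largest $i$ such that $(e,i)$ is reachable from level 0. The up step from $(e,\rho(e))$ is not allowed, which proves (i). The down steps show that $\rho(f)\ge\rho(e)-1$ whenever $f$ meets $e$, which proves (ii). ■

### 4.4 Choosing the Exceptional Sets

**Lemma 12** *Let $L=\lceil12\log k/\log s\rceil$. There are families $F_j\subseteq F$ and sets $B_j\subseteq R$ for $j\ge0$, and a function $h:F\to\{0,1,\dots\}$, such that:*

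*(i) $B_j$ is saturated for $F_j$;*

*(ii) each $e\in F$ belongs to $F_{h(e)}$ and satisfies $|e\setminus B_{h(e)}|\ge\ell/2$;*

*(iii) $|h(e)-h(f)|\le L$ whenever $e,f\in F$ intersect.*

**Proof:** Start with $F_0=F$, and with all other $F_j$ and all $B_j$ empty. Apply the following rules, one at a time, as long as one of them adds something.

1. If $B_j$ is not saturated for $F_j$, add to $B_j$ a set $U$ that violates the defining inequality.
2. If $e\in F_j$ and $|e\cap B_j|>\ell/2$, add $e$ to $F_{j+1}$.
3. If $e\in F$ meets a hyperedge of $F_{j+L}$, add $e$ to $F_j$.

Every rule preserves the inequalities
$$(1+\tau/2)^{|B_j|}\le|\Sigma_{F_j}(B_j)|\le(k+1)^{|F_j|}.$$
Hence $|B_j|\le4\tau^{-1}\log(k+1)\,|F_j|$ at all times. Put $\gamma=s^{-1/4}$. By sparsity, the number of hyperedges of $F$ with more than $\ell/2$ nodes in $B_j$ is at most
$$\frac{2|B_j|}{s}\le\frac{8\log(k+1)}{\tau s}|F_j|\le\frac\gamma2|F_j|.$$
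All the sets only grow. So at all times, and for all $j\ge1$,
$$|F_j|\le\frac\gamma2|F_{j-1}|+k^2|F_{j+L}|.\tag{6}$$

We claim that $|F_j|\le\gamma^j|F|$ always holds. Consider the first step that violates this. That step changes only one family $F_j$, and $j\ge1$. The bound therefore still holds for $F_{j-1}$ and $F_{j+L}$. Since $k^2\gamma^L\le1/k\le1/2$, inequality (6) gives $|F_j|\le\gamma^j|F|$, a contradiction.

Thus $F_j$ and $B_j$ stay empty whenever $\gamma^j|F|<1$, and the process terminates. At the end, let $h(e)$ be the largest $j$ with $e\in F_j$. Properties (i), (ii) and (iii) hold because Rules 1, 2 and 3, respectively, add nothing more. ■

**Proof of Theorem 9:** Apply Lemma 12. For each $j$, apply Lemma 11 with $X=F_j$, $B=B_j$ and $X'=\{e:h(e)=j\}$. This assigns a pair $(h(e),\rho(e))$ to every $e\in F$. Call the family of all hyperedges with a given pair a *cell*. Each cell $C$ has a free set $T_C$ for which all its hyperedges are balanced. Let $V_C$ be the union of its hyperedges.

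Group the cells into $2(L+1)=O(\log k/\log s)$ classes according to $h\bmod(L+1)$ and $\rho\bmod2$. Two intersecting hyperedges in one class have the same value of $h$ by Lemma 12(iii), and then the same value of $\rho$ by Lemma 11(ii). So the sets $V_C$ of the cells in one class are pairwise disjoint.

For a given class, let $T=\bigcup_C(T_C\cap V_C)$, the union being over its cells. Every hyperedge of the class is balanced for $T$. To see that $T$ is free, take a weighting of $T$. For each cell $C$, use these weights on $T_C\cap V_C$ and zero on the rest of $T_C$, and let $q_C$ be the query given by Definition 8. The query $\bigcup_C(q_C\cap V_C)$ has the required scores on the whole class, with the offsets $z_e$ inherited from the cells. ■

## 5. Generating Runs from Integer Weights

### 5.1 Overview

Suppose that some nodes of a free set carry labels from $[m]$, and that a hyperedge contains $a_t$ nodes with label $t$. Giving weight $x_t$ to label $t$ produces the score $\langle x,a\rangle$, up to an offset. If $a_t=1$, then varying $x_t$ alone gives a run. However, different hyperedges need different values of $t$, and trying all of them multiplies the number of queries by $m$.

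We instead give each $t$ only an $O(1/m)$ fraction of the work. We arrange that the indices with $a_t=1$ together reach every target, whichever indices these are.

**Definition 13** *For an integer $a\ge0$, let $\psi(a)=2-a$ if $a$ is odd, and $\psi(a)=-a$ if $a$ is even. A vector $a\in\mathbb Z_{\ge0}^m$ is **$P$-good** if $\sum_t\psi(a_t)\ge P$.*

Note that $\psi(1)=1$, while $\psi(a)\le0$ for every $a\ne1$.

### 5.2 A Family of Linear Forms

**Theorem 14** *Let $P=2^\nu$ with $\nu\ge1$, and let $m\ge P$. There are an integer $W$ with $m\le\log W=O(m\log^2m)$ and a set $\mathcal X\subseteq\{-4W,\dots,4W\}^m$ with $|\mathcal X|\le3(m/P)W$ such that, for every $P$-good vector $a$,*
$$\{\langle x,a\rangle:x\in\mathcal X\}\supseteq\{0,1,\dots,W-1\}.$$

**Proof:** *A polynomial for $\psi$.* Put $d=2\nu-1$ and
$$\pi(z)=\sum_{i=\nu}^d\binom diz^i(1-z)^{d-i}.$$
In $\mathbb Z[z]$, the polynomial $\pi$ is divisible by $z^\nu$, and $1-\pi$ is divisible by $(1-z)^\nu$. So $\pi(z)$ is 0 modulo $P$ for even $z$, and 1 modulo $P$ for odd $z$. The polynomial $2\pi(z)-z$ has no constant term. Its coefficients are therefore integers $c_1,\dots,c_d$ such that
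$$\psi(z)\equiv\sum_{i=1}^dc_iz^{d+1-i}\pmod P\qquad\text{for all integers }z\ge0.\tag{7}$$

*The construction.* Put
$$A=2m^2dP,\qquad A'=A+2mP,\qquad W=A^{md}.$$
Then $\log W=md\log A$ satisfies the stated bounds. For $r\in[m]$ and $i\in[d]$, let $\beta_{r,i}=A^{(r-1)d+i-1}$. These are the first $md$ place values in base $A$.

Let $t\in[m]$, and let $J=(J_{r,i})$ be an $m\times d$ array with entries in $\{0,\dots,A'-1\}$. With the convention $J_{r,0}=0$, define $\mu_{r,i}\in\{0,\dots,P-1\}$ by
$$\mu_{r,i}\equiv J_{r,i-1}+c_i\mathbf 1_{r<t}\pmod P.\tag{8}$$
Writing $\mathbf u_1,\dots,\mathbf u_m$ for the unit vectors of $\mathbb Z^m$, put
$$x(t,J)=\sum_{r,i}\beta_{r,i}\big(J_{r,i}\mathbf u_t-\mu_{r,i}\mathbf u_r\big),\qquad\mathcal X=\Big\{x(t,J):\ \sum_{r=1}^mJ_{r,d}\equiv0\pmod P\Big\}.$$
Since $P$ divides $A'$, exactly a $1/P$ fraction of the arrays satisfy the congruence. Therefore
$$|\mathcal X|\le\frac mP(A')^{md}=\frac mP\Big(1+\frac1{md}\Big)^{md}W\le\frac{3m}{P}W.$$
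Each coordinate of $x(t,J)$ has absolute value at most $A'\sum_{r,i}\beta_{r,i}\le2AW/(A-1)\le4W$.

*Reaching a target.* Let $a$ be $P$-good. Since $\psi(a_r)\le2-a_r$, we have $\sum_ra_r\le2m$. Fix $b\in\{0,\dots,W-1\}$ and write $b=\sum_{r,i}\theta_{r,i}\beta_{r,i}$ with digits $0\le\theta_{r,i}<A$.

For each $t\in[m]$, define an array $J=J^{(t)}$ recursively in $i$, by (8) and
$$J_{r,i}=\theta_{r,i}+a_r\mu_{r,i}.\tag{9}$$
Its entries lie in $\{0,\dots,A'-1\}$. If $a_t=1$, then
$$\langle x(t,J^{(t)}),a\rangle=\sum_{r,i}\beta_{r,i}(J_{r,i}-a_r\mu_{r,i})=b.$$
It remains to find an index $t$ with $a_t=1$ for which $J^{(t)}$ satisfies the congruence in the definition of $\mathcal X$.

Modulo $P$, equations (8) and (9) read $J_{r,i}\equiv\theta_{r,i}+a_r(J_{r,i-1}+c_i\mathbf 1_{r<t})$. Unrolling this recursion and using (7) gives
$$J_{r,d}\equiv\sum_{i=1}^d\theta_{r,i}\,a_r^{\,d-i}+\mathbf 1_{r<t}\,\psi(a_r)\pmod P,$$
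where $a_r^0=1$. Summing over $r$ gives
$$\sum_rJ^{(t)}_{r,d}\equiv\Theta+\sum_{r<t}\psi(a_r)\pmod P,\tag{10}$$
where $\Theta=\sum_{r,i}\theta_{r,i}a_r^{d-i}$ does not depend on $t$.

Choose $c\in\{0,\dots,P-1\}$ with $c\equiv-\Theta\pmod P$. Since $a$ is $P$-good, there is a least $t$ with $\sum_{r\le t}\psi(a_r)>c$. For this $t$ we have $\psi(a_t)>0$, which forces $a_t=1$ and $\psi(a_t)=1$. Hence $\sum_{r<t}\psi(a_r)=c$. By (10), $x(t,J^{(t)})\in\mathcal X$. ■

### 5.3 Random Labels Are Good

**Lemma 15** *Let $m=2^{18}P\le w$, and consider a set of between $w/2^{11}$ and $w$ nodes. Label the nodes independently: a node receives each label in $[m]$ with probability $1/(32w)$, and no label with the remaining probability. Let $a_t$ count the nodes with label $t$. Then $a$ is $P$-good with probability at least $1-4\exp(-P/64)$.*

**Proof:** The number $N=\sum_ta_t$ is binomial with mean between $4P$ and $m/32$. By (1), we have $2P\le N\le m/16$ except with probability $2\exp(-P/2)$.

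Condition on the set of labeled nodes, with $N$ in this range, and reveal their labels in turn. Each label repeats an earlier one with conditional probability at most $1/16$. So the number of repeats, $Z=\sum_t\max(a_t-1,0)$, is stochastically dominated by a binomial variable with mean $N/16$. By (1), $Z\le N/8$ except with probability $2\exp(-P/64)$.

Every integer $z\ge0$ satisfies $\psi(z)\ge z-4\max(z-1,0)$. Outside the two exceptional events, it follows that $\sum_t\psi(a_t)\ge N-4Z\ge N/2\ge P$. ■

## 6. Generating the Complete Query Set

Hyperedges with a large overlap may fail together. So a small failure probability does not immediately imply that the failing hyperedges are sparse at every node. The following lemma, proved in Appendix A, provides this implication.

**Lemma 16** *Let $X\subseteq\mathcal F$, and suppose that each node lies in at most $D$ hyperedges of $X$, where $D>0$. Let $U\subseteq R$ satisfy $|e\cap U|\le w$ for all $e\in X$, and let $\sigma\ge w$. Let $\xi_v$, $v\in U$, be independent random variables with finite ranges. Suppose that for each $e\in X$, the event "$e$ fails" is determined by the variables on $e\cap U$ and has probability at most $\sigma^{-24}$. Then for some outcome, every node of $R$ lies in at most $D/\sigma$ failing hyperedges.*

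The next two lemmas describe the first round and the later rounds.

**Lemma 17** *There is an $s_0$-sparse family $F\subseteq\mathcal F$ such that $\mathcal F\setminus F$ has cost $O(\log s_0)$.*

**Proof:** Lemma 2(a) with $p=w/(16\ell)$ gives $U\subseteq R$ with $w/32\le|e\cap U|\le w$ for all $e\in\mathcal F$. Put $\sigma=s_0^2$, and let $Q$ consist of $y=\lceil25\log\sigma\rceil$ independent $w$-blocks on $U$. The variable $\xi_v$ records which queries contain $v$. Say that $e$ fails if $Q$ does not cover $e\cap U$. By Lemma 4, this has probability at most $(w+1)\sigma^{-25}\le\sigma^{-24}$.

Apply Lemma 16 with $D=k$, and let $F$ be the family of failing hyperedges. Each node lies in at most $k/s_0^2\le\ell/s_0$ of them. Every other hyperedge receives a run of length $\lceil w/32\rceil\ge\log k$ from at most $y(2w+3)$ queries. The cost is $O(y)=O(\log s_0)$. ■

**Lemma 18** *Let $s_0\le s\le\ell$, and let $F\subseteq\mathcal F$ be $s$-sparse. There is an $s^2$-sparse family $F'\subseteq F$ such that $F\setminus F'$ has cost $O\big((\log\log k)^2\log k/\log s\big)$.*

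**Proof:** Let $P$ be the largest power of two for which
$$m=2^{18}P\le\frac{\varepsilon\log s}{(\log\log k)^2},$$
where $\varepsilon>0$ is a small absolute constant. The right side is at least $\varepsilon\sqrt{\log k}/\log\log k$. So $P$ is large, and $\log\log k\le m\le\log k\le w$. Take $W$ and $\mathcal X$ from Theorem 14. For small enough $\varepsilon$ we have $\log W\le\frac14\log s$. Hence, with $M$ and $\tau$ as in Section 4,
$$W\ge\log k,\qquad8W\le M,\qquad|\mathcal X|=O(W).$$

Partition $F$ by Theorem 9, and consider one class $X$ with its free set $T$. Apply Lemma 2(a) to the restriction of $X$ to $T$, with $p=w/(64\tau\ell)$. Here $p\le1$ because $\tau\ell\ge\sqrt s$, and $w/2^{10}\le p|e\cap T|\le w/2$ because every $e\in X$ is balanced. We obtain $U\subseteq T$ with
$$w/2^{11}\le|e\cap U|\le w\qquad(e\in X).$$

Label the nodes of $U$ at random as in Lemma 15, and let $a(e)$ be the vector of label counts in $e$. For $x\in\mathcal X$, give weight $x_t+4W\in\{0,\dots,M\}$ to the nodes with label $t$, and weight zero to the other nodes of $T$. Since $T$ is free, there is a query $q_x\subseteq R$ with
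$$|q_x\cap e|=z_e+4W\sum_ta_t(e)+\langle x,a(e)\rangle\qquad(e\in X).$$
The first two terms on the right do not depend on $x$. By Theorem 14, these $O(W)$ queries give a run of length $W$ to every $e\in X$ for which $a(e)$ is $P$-good. Thus, for any labeling, the family of such hyperedges has cost $O(1)$.

Now use $y$ independent labelings, and let $\xi_v$ list the labels of $v$. Say that $e$ fails if $a(e)$ is $P$-good in none of them. Put $\sigma=s^3$. By Lemma 15, the failure probability is at most $(4\exp(-P/64))^y$. This is at most $\sigma^{-24}$ for some
$$y=O(\log s/P)=O\big((\log\log k)^2\big).$$
Lemma 16 with $D=\ell/s$ gives labelings for which each node lies in at most $\ell/s^4$ failing hyperedges of $X$. The rest of $X$ has cost $O(y)$.

Let $F'$ consist of the failing hyperedges of all the $O(\log k/\log s)$ classes. There are fewer than $s^2$ classes, so $F'$ is $s^2$-sparse. Adding the costs over the classes gives the stated bound. ■

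**Proof of Theorem 3:** Fix $\kappa$ as in Section 3.3. Apply Lemma 17, and then apply Lemma 18 with $s=s_0,s_0^2,s_0^4,\dots$ as long as $s\le\ell$. An $s$-sparse family with $s>\ell$ is empty, so no hyperedge is left at the end. The cost of $\mathcal F$ is
$$O(\log s_0)+\sum_{i\ge0}O\Big(\frac{(\log\log k)^2\log k}{2^i\log s_0}\Big)=O\big(\sqrt{\log k}\,\log\log k\big).$$
By Lemma 7, $\mathcal H_\kappa$ has a complete query set of size $O(\kappa\sqrt{\log k}\,\log\log k)$.

Every hyperedge with more than $k/\log k$ nodes lies in $\mathcal H_\kappa$ for some $\kappa=k/2^i\ge k/\log k$, and these values of $\kappa$ sum to at most $2k$. By Proposition 5, another $O(k)$ queries cover the hyperedges with at most $k/\log k$ nodes. The union of all these query sets is complete and has size $O(k\sqrt{\log k}\,\log\log k)$. Applying this to the closed neighborhoods of $G$ proves the statement for SyDSs. ■

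## 7. Directions for Future Work

Theorem 3 is within a factor $O(\sqrt{\log\Delta}\,\log\log\Delta)$ of the lower bound $\Delta+2$. We do not know whether $O(\Delta)$ queries always suffice. In our proof, the square root comes from balancing the first round against the number of classes in Theorem 9. The factor $\log\log\Delta$ comes from the bound $\log W=O(m\log^2m)$ in Theorem 14. Improving either ingredient would give smaller query sets.

The proof of Theorem 9 works with sets of score vectors that may be exponentially large. It remains open whether complete query sets of size $o(\Delta\log\Delta)$ can be constructed in polynomial time.

## Appendix A. Keeping the Failing Hyperedges Sparse

We first prove a form of the local lemma in which a bad event may depend on many variables, provided that it has small witnesses.

**Lemma 19** *Consider finitely many independent random variables and finitely many bad events. Suppose that each bad event $\mathcal A$ is determined by a set $\mathrm{var}(\mathcal A)$ of variables. Suppose also that $\mathbf 1_{\mathcal A}\le\sum_i\phi_i$ for finitely many nonnegative functions $\phi_i$, each determined by at most $t$ variables, with $\sum_i\mathbb E\phi_i\le p_{\mathcal A}<1/2$. If every variable $\xi$ satisfies*
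$$\sum_{\mathcal A:\ \xi\in\mathrm{var}(\mathcal A)}p_{\mathcal A}\le\frac1{4t},$$
*then with positive probability no bad event occurs.*

**Proof:** For a set $S$ of bad events, let $\overline S$ be the event that none of them occurs. We show by induction on $|S|$ that $\Pr(\overline S)>0$ and that $\Pr(\mathcal A\mid\overline S)\le2p_{\mathcal A}$ for every bad event $\mathcal A$. Both claims hold for $S=\emptyset$. For nonempty $S$, positivity follows from the induction hypothesis with one event removed.

Fix one of the functions $\phi_i$ of $\mathcal A$. Let $S_1$ consist of the events in $S$ that share a variable with $\phi_i$, and let $S_2=S\setminus S_1$. Then
$$\Pr(\overline{S_1}\mid\overline{S_2})\ge1-\sum_{\mathcal A'\in S_1}2p_{\mathcal A'}\ge\frac12.$$
This is trivial if $S_1$ is empty, and otherwise follows from the induction hypothesis for $S_2$. Since $\phi_i$ is independent of $\overline{S_2}$, we get $\mathbb E[\phi_i\mid\overline S]\le2\,\mathbb E[\phi_i\mid\overline{S_2}]=2\,\mathbb E\phi_i$. Summing over $i$ completes the induction. ■

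**Proof of Lemma 16:** Put $g=\lceil\log k\rceil$, so that $gw\le\sigma^2$. For $u\in R$, let $X_u$ be the family of hyperedges of $X$ that contain $u$. For $v\in U$, let
$$H_v=\{v'\in U:|X_v\cap X_{v'}|>D/\sigma^6\}.$$
Counting incidences gives $|H_v|\le w\sigma^6\le\sigma^7$. Also, $v'\in H_v$ if and only if $v\in H_{v'}$.

For $H\subseteq U$, call $e$ **$H$-risky** if its conditional probability of failing, given the variables on $H$, exceeds $\sigma^{-5}$. This depends only on the variables on $e\cap H$. By Markov's inequality, it has probability at most $\sigma^{-19}$. No hyperedge is $\emptyset$-risky.

*Bad events of the first kind.* For $v\in U$, let $\mathcal A_v$ be the event that more than $D/\sigma^4$ members of $X_v$ are $H_v$-risky. It is determined by the variables on $H_v$, and by Markov's inequality it has probability at most $\sigma^{-15}$. Its indicator serves as its only function $\phi_i$.

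*Bad events of the second kind.* For $u\in R$ and $H\subseteq U$, call a tuple $(e_1,\dots,e_g)\in X_u^g$ **separated** if the sets $(e_i\cap U)\setminus H$ are pairwise disjoint. Call it a **witness** if, in addition, every $e_i$ fails and none is $H$-risky. Let $\mathcal B(u,H)$ be the event that there are more than $(D/\sigma^4)^g$ witnesses.

Given the variables on $H$, the members of a separated tuple fail independently. So the tuple is a witness with probability at most $\sigma^{-5g}$. For each separated tuple, take as a function $\phi_i$ the indicator that it is a witness, divided by $(D/\sigma^4)^g$. These functions depend on at most $gw$ variables each, and their sum dominates the indicator of $\mathcal B(u,H)$. There are at most $D^g$ tuples, so their total expectation is at most $\sigma^{-g}$.

*Avoiding the bad events.* We apply Lemma 19, with $t=\sigma^7$, to the events $\mathcal A_v$ and $\mathcal B(v,H_v)$ for $v\in U$, and $\mathcal B(u,\emptyset)$ for $u\in R$. By symmetry of the sets $H_v$, a variable is involved in at most $\sigma^7$ events of the first kind. The event $\mathcal B(u,H)$ involves only variables at nodes that share a hyperedge with $u$. So a variable is involved in at most $2k^2$ events of the second kind. Since $\sigma\ge\log k$ and $k$ is large,
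$$\sigma^7\sigma^{-15}+2k^2\sigma^{-g}\le2\sigma^{-8}\le\frac1{4\sigma^7}.$$
Hence some outcome avoids all these events. Fix such an outcome.

*Nodes of $U$.* We claim that each $v\in U$ lies in at most $3D/\sigma^4$ failing hyperedges. Suppose otherwise. Since $\mathcal A_v$ does not occur, more than $2D/\sigma^4$ members of $X_v$ fail without being $H_v$-risky. Build a separated tuple from them, one entry at a time. The entries already chosen contain at most $gw$ nodes of $U\setminus H_v$, and each such node lies in at most $D/\sigma^6$ members of $X_v$. This rules out at most $D/\sigma^4$ candidates, so more than $D/\sigma^4$ remain at each step. Thus $\mathcal B(v,H_v)$ occurs, a contradiction.

*All nodes.* Suppose that some $u\in R$ lies in more than $D/\sigma$ failing hyperedges. Build a separated tuple from them, now with $H=\emptyset$. By the claim, the entries already chosen rule out at most $3gwD/\sigma^4\le3D/\sigma^2$ candidates. More than $D/\sigma-3D/\sigma^2\ge D/\sigma^4$ remain at each step. Thus $\mathcal B(u,\emptyset)$ occurs, again a contradiction. ■
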